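# The Price of a Deterministic Finish: A Sharp $\sqrt{\log d}$ Law for Targeted Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Training-Free Targeted Flow of Qu and Liu stops resampling at an intermediate time and completes each sample with the unconditional flow ODE. We determine the worst-case cost of this choice for class-conditional sampling in $\mathbb R^d$. We assume compactly supported data, exact velocity fields and integration, and particles that have the exact conditional law when resampling stops. Among all ways of finishing that preserve the unconditional law, the reverse-time SDE loses at most twice the smallest possible fraction of particles to the wrong class. We prove that the ODE, started at the same time, loses at most $O(\sqrt{\log 2d})$ times as many as the SDE, and that this order is attained. In our example, built from nearly critical spiked random matrices, the SDE keeps a particle in the class with probability $1-O(1/\sqrt{\log d})$. The ODE sends it to the opposite class with probability $1-O(1/\sqrt{\log d})$.

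## 1 Introduction

Flow matching models (Lipman et al., 2023; Liu et al., 2023) generate samples from a distribution $p_{\rm data}$ by integrating an ODE. Conditional sampling asks instead for $p_{\rm data}(\cdot\mid y)\propto p_{\rm data}(\cdot)\tilde p(y\mid\cdot)$, preferably without further training.

Qu and Liu (2026) do this with the Training-Free Targeted Flow (TFTF), which has three stages. It runs the unconditional ODE, then a guided SDE with resampling, and finally the unconditional ODE again. Their reason for the last stage is that coarse features, such as the class, have already been resolved. A final importance weight corrects whatever goes wrong, and they prove consistency as the number of particles grows.

Consistency does not say how much the final weight has to correct. A class is resolved when it can be inferred from the noisy state, which is a property of the posterior distribution. The ODE, however, does not sample from that posterior. It only reproduces the marginal distributions, so it need not deliver the class that the state reveals.

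In this paper we measure this gap sharply, in the idealized setting of Section 2. First, no way of finishing that preserves the unconditional law improves on the reverse-time SDE by more than a factor of two (Proposition 1). Second, the ODE loses at most $18+5\sqrt{\log_2(8d)}$ times as many particles as that SDE, for every compactly supported distribution, class and stopping time (Proposition 2). Third, we construct distributions for which the ODE reverses an almost resolved class, and they match this bound up to a constant (Propositions 3 and 4). The construction is our main contribution. It shows that the worst-case room for improvement in the last stage of TFTF is a factor $\Theta(\sqrt{\log 2d})$.

## 2 Background

### 2.1 Flow Matching Models

Throughout, $X\sim p_{\rm data}$ has compact support in $\mathbb R^d$, and $Z\sim\mathcal N(0,I)$ is independent of $X$. Let $f_t$ be the law of $tX+(1-t)Z$. We use the exact velocity field $v(x,t)=\mathbb E[X-Z\mid tX+(1-t)Z=x]$ and ignore discretization.

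It is convenient to divide the state by $t$ and to use $s=((1-t)/t)^2$ as time. Write $Y_s=X+\sqrt s\,Z$, with density $p_s$. The flow ODE becomes

$$
\frac{d\xi_s}{ds}=\mathbb E\Big[\frac{Z}{2\sqrt s}\,\Big|\,Y_s=\xi_s\Big]=-\tfrac12\nabla\log p_s(\xi_s),\qquad \xi_s\sim p_s. \tag{1}
$$

Generation runs toward $s=0$. The expected length of a trajectory on $(0,s]$ is at most $\sqrt{sd}$. Hence the endpoint $\xi_0$ exists almost surely, and its law is $p_{\rm data}$.

### 2.2 The Last Stage of TFTF

Fix a Borel class $\mathcal C$ with $p=p_{\rm data}(\mathcal C)\in(0,1)$, and let the likelihood equal $1_{\mathcal C}$ on the support of the data. Let $t\in(0,1)$ be the time at which resampling stops. TFTF then follows the ODE from $x_t$ to $x_1$ and applies the weight

$$
\frac{\tilde p(y\mid x_1)}{\tilde p(y\mid\hat x_1(x_t))},\qquad \hat x_1(x)=x+(1-t)v(x,t).
$$

A particle that ends outside $\mathcal C$ receives weight zero.

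This weight remains valid if the ODE is replaced by any Markov kernel $Q$ that carries $f_t$ to $p_{\rm data}$. We call such a kernel a *finish*. Besides the ODE, the main example is the stochastic flow of Qu and Liu with $\alpha(t)=1/t$. This is the reverse-time SDE of Anderson (1982), which draws $X$ from its posterior given the current state.

## 3 Class Loss in the Last Stage

To isolate the last stage, we assume that the earlier stages have worked perfectly. The particles then have the law $f_t(\cdot\mid\mathcal C)$ of $tX+(1-t)Z$ given $X\in\mathcal C$. The *loss* of a finish is

$$
\ell_Q=\int Q(x,\mathcal C^c)\,f_t(dx\mid\mathcal C).
$$

The effective sample size is at most the number of nonzero weights. With $K$ particles, its expectation is therefore at most $(1-\ell_Q)K$.

### 3.1 The Stochastic Benchmark

Let $h$ be the posterior probability of $\mathcal C$ given the state at time $t$. Then $p\,\ell_{\rm SDE}=\mathbb E[h(1-h)]$, the minimum mean squared error for predicting $1_{\mathcal C}(X)$. Thus $\ell_{\rm SDE}$ measures how well the class is resolved.

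**Proposition 1** (Proof in Appendix A.1). *For every finish $Q$, the loss $\ell_Q$ equals the total variation distance between its unweighted output and $p_{\rm data}(\cdot\mid\mathcal C)$. Moreover, $\ell_Q\ge\ell_{\rm SDE}/2$.*

### 3.2 The Deterministic Finish

**Proposition 2** (Proof in Appendix A.3). *For every compactly supported $p_{\rm data}$ on $\mathbb R^d$, every class and every $t\in(0,1)$,*

$$
\ell_{\rm ODE}\le\Big(18+5\sqrt{\log_2(8d)}\Big)\,\ell_{\rm SDE}.
$$

The next result shows that the dimension cannot be removed from this bound.

**Proposition 3** (Proof in Appendix B). *There is an absolute constant $C$ such that, for every $d\ge2$ and $t\in(0,1)$, some compactly supported $p_{\rm data}$ on $\mathbb R^d$ and some class with $p\in[1/3,2/3]$ satisfy*

$$
\ell_{\rm SDE}\le\frac{C}{\sqrt{\log d}},\qquad \ell_{\rm ODE}\ge1-\frac{C}{\sqrt{\log d}}.
$$

Together, the two bounds determine the worst case at every level of resolution.

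**Proposition 4** (Proof in Appendix C). *For $d\ge1$ and $t,\varepsilon\in(0,1)$, take the supremum over compactly supported distributions on $\mathbb R^d$ and over classes. Then, up to absolute constant factors,*

$$
\sup\{\ell_{\rm ODE}:\ \ell_{\rm SDE}\le\varepsilon\}\ \asymp\ \min\big\{1,\ \varepsilon\sqrt{\log 2d}\,\big\}.
$$

## 4 A Flow That Reverses the Class

### 4.1 Construction

The data contain a two-dimensional variable $\zeta$ hidden under a mask. The mask can be estimated from a low-rank matrix, which is also part of the data.

**Parameters.** Let $n$ be large, and put $L=n^{B_0}$, $m=L^{B_1}$ and $w=m^{B_2}$. The absolute positive integers $B_i$ are fixed in Appendix B. Set

$$
V=\tfrac12\log n,\qquad \eta=\frac7V,\qquad c_k=\begin{pmatrix}\eta/k\\1\end{pmatrix},\qquad \pi_k=\prod_{i=0}^{k-1}\Big(1-\frac iw\Big)^2 .
$$

**The data.** Draw the following variables independently.

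- The strengths $\theta_1,\dots,\theta_m$ are uniform on $[0,1]$.
- The spikes are $A_\nu=u_\nu v_\nu^\top/\sqrt w$ for $\nu\le m$, with $u_\nu,v_\nu$ uniform on $\{\pm1\}^w$.
- The vector $\zeta\in\mathbb R^2$ has density proportional to $e^{-|\zeta|^2/2}\chi(\zeta/w)$. Here $\chi$ is a fixed smooth, compactly supported function with values in $[0,1]$, equal to one on the unit disc.

With $\varphi(\theta)=\sum_{k\le n}\pi_kc_k\theta^k$, define $X=(X^0,X^1)\in\mathbb R^2\times\mathbb R^{w\times w}$ by

$$
X^0=\frac1\eta\Big(\zeta-\sum_{\nu}\varphi(\theta_\nu)\Big),\qquad X^1=\sum_\nu\sqrt{\theta_\nu}\,A_\nu .
$$

The dimension $w^2+2$ is polynomial in $n$.

**The class.** For a $w\times w$ matrix $x$, define the signed cycle sums

$$
U_k(x,s)=w^{-k}\sum\ \prod_{l=1}^k x_{i_lj_l}\,x_{i_{l+1}j_l}\ -\ ws\,1_{\{k=1\}}.
$$

The sum runs over distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$, with $i_{k+1}=i_1$. Put

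$$
z(x,s)=\eta x^0+\sum_{k\le n}c_kU_k(x^1,s)\in\mathbb R^2,\qquad \mathcal C=\{x:z_1(x,0)>0\}.
$$

### 4.2 Why the Class Is Reversed

We outline the argument here and prove it in Appendix B. The cycle sums cancel the mask, so $z(Y_s,s)$ is approximately $\zeta$ plus independent noise. For $s\le s_*:=(1-n^{-1/2})^{1/2}$, its covariance is close to

$$
\Sigma(s)=(1+\eta^2s)I+\sum_{k=1}^\infty2k\,s^{2k}c_kc_k^\top. \tag{2}
$$

The noise in the first coordinate has variance $O(\eta^2V)=O(1/V)$, so the class is nearly resolved.

Spikes with $\theta_\nu<s$ lie below the detection threshold. Changing their strengths has almost the same statistical effect as changing the noise in the cycle sums. As a result, the flow nearly closes on the two statistics:

$$
\frac{d}{ds}z(\xi_s,s)\approx\tfrac12\Sigma'(s)\Sigma(s)^{-1}z(\xi_s,s).
$$

After whitening, this equation is a rotation. Its speed is at least $\eta/2$ per unit of $-\log(1-s^2)$, and there are $V$ such units before $s_*$. The rotation therefore reaches the angle $\pi$, where it reverses the sign of $z_1$.

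**Remark.** The example is compatible with the plug-in look-ahead of TFTF. Its support is Lebesgue-null and has full affine hull. The posterior mean $\hat x_1$ thus has a positive definite Jacobian, is injective, and almost surely misses the support. We may set $\tilde p(y\mid\cdot)=h\circ\hat x_1^{-1}$ on the range of $\hat x_1$ outside the support, without changing the target. With this measurable likelihood, the intermediate target of TFTF at time $t$ has marginal exactly $f_t(\cdot\mid\mathcal C)$.

## 5 Related Work

The time at which a sampler commits to a class is studied under the names speciation (Biroli et al., 2024) and critical windows. Li and Chen (2024) prove bounds for the reverse SDE on mixtures of strongly log-concave distributions, and note that their noising and denoising experiment also makes sense for an ODE. Li et al. (2025) extend the theory to general stochastic localization samplers. Khilar (2026) reports experiments on class changes along ODE trajectories. Our results compare the ODE with the SDE at the same noise level, with sharp dependence on the dimension. The factor of two in Proposition 1 is an elementary bound in the spirit of Cover and Hart (1967).

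The flow (1) is the heat-flow transport of Kim and Milman (2012). Its ability to rotate underlies the proofs that it is not an optimal transport (Tanana, 2021; Lavenant and Santambrogio, 2022). Klartag and Putterman (2021) combine the evolution of posterior means with Bochner's formula for log-concave measures, and our upper bound uses the same two ingredients. We also borrow two ideas from operator theory. Many small projections can rotate a vector with little loss of norm (Paszkiewicz, 2012), while monotonicity restricts such motion (Ando et al., 2024).

Signed cycle expansions go back to Aizenman et al. (1987). Banerjee and Ma (2018) use them for likelihood ratios in spiked models, and El Alaoui and Jordan (2018) analyze detection in the rectangular model. Kong and Valiant (2017) estimate spectral moments by cycle sums. We need a quantitative version of these facts near the threshold, which we prove directly in Lemmas 7 and 8.

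## 6 Conclusion

For exact flows and compactly supported data, finishing TFTF with the ODE costs a worst-case factor $\Theta(\sqrt{\log 2d})$ in lost particles. Finishing with the reverse-time SDE is optimal within a factor of two. The constants in our example are large, and we do not claim that class reversal occurs in trained image models. The example rules out any dimension-free justification of the last stage that rests only on how well the class is resolved at the stopping time.

## References

Aizenman, M., Lebowitz, J. L., and Ruelle, D. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 112, 1987.

Anderson, B. D. O. Reverse-time diffusion equation models. *Stochastic Process. Appl.*, 12, 1982.

Ando, H., Miyamoto, Y., and Ozawa, N. Proof of the Paszkiewicz conjecture about a product of positive contractions. arXiv:2405.10770, 2024.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

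Banerjee, D. and Ma, Z. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv preprint, 2018.

Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 24, 2018.

Biroli, G., Bonnaire, T., de Bortoli, V., and Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 15, 2024.

Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13, 1967.

El Alaoui, A. and Jordan, M. I. Detection limits in the high-dimensional spiked rectangular model. *COLT*, 2018.

Khilar, S. C. When does a diffusion model decide what to draw? arXiv:2610.05645, 2026.

Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

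Kong, W. and Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

Lavenant, H. and Santambrogio, F. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

Li, M. and Chen, S. Critical windows: non-asymptotic theory for feature emergence in diffusion models. arXiv:2403.01633, 2024.

Li, M., Karan, A., and Chen, S. Blink of an eye: a simple theory for feature localization in generative models. *ICML*, 2025.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.

Liu, X., Gong, C., and Liu, Q. Flow straight and fast. *ICLR*, 2023.

Paszkiewicz, A. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

Qu, Q. and Liu, J. S. TFTF: Training-free targeted flow for conditional sampling. arXiv:2602.12932, 2026.

Tanana, A. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 23, 2021.

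## A General Bounds on the Loss

### A.1 Proof of Proposition 1

We have $f_t(\cdot\mid\mathcal C)=hf_t/p\le f_t/p$. The output law is therefore at most $p_{\rm data}/p$, which equals the target on $\mathcal C$. Its excess over the target is exactly its mass outside $\mathcal C$, namely $\ell_Q$.

Next, $g=Q(\cdot,\mathcal C)$ takes values in $[0,1]$ and has mean $p$ under $f_t$. Hence

$$
p\,\ell_Q=p-\mathbb E[gh]\ge p-\tfrac12\big(\mathbb Eg^2+\mathbb Eh^2\big)\ge\tfrac12\big(p-\mathbb Eh^2\big)=\tfrac12\,p\,\ell_{\rm SDE}.\qquad\square
$$

### A.2 The Posterior Probability along the Flow

In the rest of Appendix A we index by $u=\frac12\log s$, and primes denote $d/du$. Norms and inner products are those of $L^2$ of the random trajectory. Define

$$
h_u(x)=\mathbb P(X\in\mathcal C\mid Y_u=x),\qquad H_u=h_u(\xi_u),\qquad M(u)=\mathbb E[H_u(1-H_u)]=p-\|H_u\|^2 .
$$

As $u\to-\infty$, we have $H_u\to H_{-\infty}:=1_{\mathcal C}(\xi_{-\infty})$ in $L^2$, and so $M(u)\to0$. To see this, first replace $1_{\mathcal C}$ by a bounded Lipschitz function $\phi$. Its posterior mean is within $\mathrm{Lip}(\phi)\sqrt{sd}$ of $\phi$ in $L^2(p_u)$, and the trajectory converges. The claim follows by approximation in $L^2(p_{\rm data})$, since conditional expectation is a contraction.

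**Lemma 5.** *For $-\infty\le a<b$ and $\mu=M(b)-M(a)$,*

$$
\|H_a-H_b\|^2\le\mu+\sqrt{2\min(1,b-a)\,\mu\,M'(b)} .
$$

*Proof.* By the limit above, we may assume that $a$ is finite. Let

$$
\mathcal L_u=s(\Delta+\nabla\log p_u\cdot\nabla),\qquad P_u=I+s\nabla^2\log p_u=s^{-1}\mathrm{Cov}(X\mid Y_u=\cdot\,).
$$

The matrix $P_u$ is positive semidefinite and bounded, locally uniformly in $u$. The Jacobian $J$ of the flow solves $J'=(I-P_u)J$, so flow maps between finite times are bi-Lipschitz.

Let $\mathcal V$ be the space of centered variables $G=g_u(\xi_u)$ with $g_u$ in the Sobolev space $H^1(p_u)$. This space does not depend on $u$. For a fixed $G$, put $\mathcal E_u(G)=s\,\mathbb E|\nabla g_u(\xi_u)|^2$. The Jacobian equation gives

$$
\mathcal E_u'(G)=2s\,\mathbb E\big[\nabla g_u^\top P_u\nabla g_u\big]\ge0. \tag{3}
$$

We use two published facts. First, a Gaussian convolution of a compactly supported measure satisfies a Poincaré inequality (Bardet et al., 2018). Second, $C_c^\infty$ is a core for $\mathcal L_u$, and on it Bochner's formula reads

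$$
\|\mathcal L_ug\|^2=s^2\,\mathbb E\big[|\nabla^2g|^2-\nabla g^\top(\nabla^2\log p_u)\nabla g\big]
$$

(Bakry et al., 2014, §1.16.1 and Corollary 3.2.2). Since $P_u$ is bounded, the second fact gives, on the whole domain of $\mathcal L_u$,

$$
\|\mathcal L_ug_u\|^2\ge\mathcal E_u(G)-\tfrac12\mathcal E_u'(G). \tag{4}
$$

By the first fact, $\mathcal E_u$ defines an isomorphism $\mathcal A_u:\mathcal V\to\mathcal V^*$. The Jacobian equation and dominated convergence show that $\mathcal A_u$ is locally Lipschitz in operator norm and strongly continuously differentiable. Its inverse therefore has strong derivative $-\mathcal A_u^{-1}\mathcal A_u'\mathcal A_u^{-1}$.

Both $p_u$ and $p_uh_u$ solve $\partial_u f=s\Delta f$. Combining this with (1) gives $H_u'=(\mathcal L_uh_u)(\xi_u)$. Hence $M'=2\mathcal E_u(H_u-p)\ge0$.

Now set $W=H_a-H_u$, $G=\mathcal A_u^{-1}W$ and $N(u)=\langle G,W\rangle=\mathcal E_u(G)$. Since $-\mathcal L_ug_u=W$, inequalities (3) and (4) give

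$$
\mathcal E_u'(G)\ge\tfrac12\mathcal E_u'(G)\ge N-\|W\|^2 .
$$

Also, $\|W\|^2+2\langle W,H_u\rangle=M(u)-M(a)$. Therefore

$$
N'=2\langle W,H_u\rangle-\mathcal E_u'(G)\le M(u)-M(a)-N .
$$

As $N(a)=0$, we obtain $N(b)\le\min(1,b-a)\,\mu$. At $u=b$, Cauchy–Schwarz for $\mathcal E_b$ gives $|\langle W,H_b\rangle|\le\sqrt{N(b)M'(b)/2}$. Substituting into $\|W\|^2=\mu-2\langle W,H_b\rangle$ completes the proof. $\square$

The dimension enters only through the next lemma. Let $\psi(x)=3x^2-2x^3$.

**Lemma 6.** $\ \mathbb E\big|\tfrac{d}{du}\psi(H_u)\big|\le12\big(M'(u)+d\,M(u)\big)$.

*Proof.* Let $E_*$ denote posterior expectation given $Y_u=\xi_u$. Under it, put $Z=e^{-u}(\xi_u-X)$, $\hat Z=E_*Z$ and $D=1_{\mathcal C}(X)-H_u$. The posterior weight of $X$ is proportional to $e^{-|Z|^2/2}$, and (1) gives $Z'=\hat Z-Z$ for fixed $X$. Hence

$$
H_u'=E_*\big[D\,(|Z|^2-Z\cdot\hat Z)\big].
$$

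Since $H_u(1-H_u)\le|D|$ for every $X$,

$$
H_u(1-H_u)|H_u'|\le E_*[D^2|Z|^2]+\big(E_*[|D||Z|]\big)^2\le2E_*[D^2|Z|^2].
$$

Next differentiate $M(u)=\mathbb E(1_{\mathcal C}(X)-h_u(Y_u))^2$, written as an integral against the Gaussian density of $Y_u$ given $X$. The term containing $\partial_uh_u$ vanishes because $E_*D=0$. This leaves $M'=\mathbb E[D^2(|Z|^2-d)]$, that is, $\mathbb E[D^2|Z|^2]=M'+dM$. Finally, $\psi$ has derivative $6x(1-x)$. $\square$

### A.3 Proof of Proposition 2

Let $r$ be the value of $u$ at the stopping time, and write $M=M(r)$ and $j_*=1+\lceil\log_2d\rceil$. Define

$$
I_0=[r-1/d,\ r],\qquad I_j=[r-2^j/d,\ r-2^{j-1}/d]\quad(1\le j\le j_*).
$$

Let $\mu_j$ be the increase of $M(\cdot)$ on $I_j$, so that $\sum\mu_j\le M$. By the mean value theorem, choose $u_j\in I_j$ with $M'(u_j)=\mu_j/|I_j|$. Put $u_{j_*+1}=-\infty$ and $\Delta_j=\|H_{u_j}-H_{u_{j+1}}\|$.

For $j<j_*$ we have $u_j-u_{j+1}\le4|I_j|$, so Lemma 5 gives $\Delta_j^2\le4(\mu_j+\mu_{j+1})$. Since $|I_{j_*}|\ge1$, it also gives $\Delta_{j_*}^2\le3M$. Thus $\sum\Delta_j^2\le11M$, and the sum has at most $\log_2(8d)$ terms.

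We use the identity

$$
\psi(x)-\psi(x')=(x-x')\big[3x(1-x)+3x'(1-x')+(x-x')^2\big]
$$

and the bound $\|H_u(1-H_u)\|\le\sqrt M/2$ for $u\le r$. They yield

$$
\mathbb E|\psi(H_{u_0})-\psi(H_{-\infty})|\le\sum_j\big(3\sqrt M\,\Delta_j+\Delta_j^2\big)\le\big(10\sqrt{\log_2(8d)}+11\big)M .
$$

Lemma 6 gives $\mathbb E|\psi(H_r)-\psi(H_{u_0})|\le24M$. Moreover, $\psi(H_{-\infty})=H_{-\infty}$, and $|\psi(x)-x|\le x(1-x)$ on $[0,1]$. Consequently,

$$
\mathbb E|H_r-H_{-\infty}|\le\big(10\sqrt{\log_2(8d)}+36\big)M .
$$

The variable $H_{-\infty}$ is an indicator with the same mean as $H_r$. The left side therefore equals $2\,\mathbb E[H_r(1-H_{-\infty})]=2p\,\ell_{\rm ODE}$. Since $M=p\,\ell_{\rm SDE}$, the proposition follows. $\square$

## B Analysis of the Example

We return to the time variable $s$. The letter $C$ denotes absolute constants that do not depend on the $B_i$, and $n$ is taken large once the $B_i$ are fixed.

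Write the noise as $(Z^0,Z)\in\mathbb R^2\times\mathbb R^{w\times w}$, and let $G_k=U_k(Z,1)$. The $G_k$ are centered and have different Hermite degrees, so they are orthogonal. For $k\ge2$, each cycle is counted $2k$ times in $U_k$, which gives $\mathbb EG_k^2=2k\pi_k$. The same formula holds directly for $k=1$. Note also that $0\le1-\pi_k\le k^2/w$.

### B.1 Cycle Sums Are Nearly Additive

**Lemma 7.** *Let $m\ge1$ be any integer with $4n(m+1)\le w^{1/4}$. Fix $\theta_1,\dots,\theta_m,s\in[0,1]$ and $k\le n$, and put*

$$
R_k(s)=U_k\Big(\sum_\nu\sqrt{\theta_\nu}A_\nu+\sqrt sZ,\ s\Big)-\pi_k\sum_\nu\theta_\nu^k-s^kG_k .
$$

*Then $\|R_k(s)\|_2\le Cn^2m^2w^{-1/2}$. For $s>0$, also $\|\partial_sR_k(s)\|_2\le Cn^3m^2(sw)^{-1/2}$.*

*Proof.* Expand the product by coloring each of the $2k$ edges of the cycle, either with the noise or with one of the $m$ spikes. The constant colorings give exactly the subtracted terms.

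Fix a nonconstant coloring. Let $b\ge2$ be the number of vertices where the color changes, and let $e$ be the number of spike edges. Call a vertex *silent* if both of its edges carry the same spike, and let $f$ be the number of silent vertices. There are $b$ runs of constant color, of which $e-f$ are spike runs. No two noise runs are adjacent, so $e-f\ge b/2$.

Signs at silent vertices square to one. Each labeling of the vertices therefore contributes a product of distinct noise entries and of signs at the $b$ change vertices, with coefficient at most $w^{-k-e/2}$. Distinct products of this kind are orthonormal.

Each product arises from at most $b!\,w^f$ labelings. Indeed, it determines the set of labels at the change vertices. Once these are placed, it determines the labels along every noise run, and only the silent labels remain free.

There are at most $w^{2k}$ labelings. The contribution of this coloring thus has squared norm at most

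$$
w^{-2k-e}\cdot w^{2k}\cdot b!\,w^f\le b!\,w^{-b/2}.
$$

At most $\binom{2k}{b}(m+1)^b$ colorings have $b$ changes. Hence

$$
\|R_k\|_2\le\sum_{b\ge2}\big(2k(m+1)w^{-1/4}\big)^b,
$$

which proves the first bound. Each contribution depends on $s$ only through the factor $s^{(2k-e)/2}$, which we bounded by one. Its derivative is at most $ks^{-1/2}$, which proves the second bound. $\square$

### B.2 The Score of One Subcritical Spike

**Lemma 8.** *Let $A$ be one random spike, let $w\ge(8n)^4$, and let $a>0$ satisfy $a^4\le1-n^{-1/2}$. For every measurable $f$ with $|f|\le1$,*

$$
\Big|\mathbb E\Big[f(aA+Z)\Big(\langle A,Z\rangle-\sum_{k\le n}a^{2k-1}G_k\Big)\Big]\Big|\le Cn^C\big(w^{-1/4}+e^{-\sqrt n/2}\big).
$$

*Proof.* Put $T=\sum_{k\le n}a^{2k-1}U_k(\cdot,1)$ and $D_A(x)=\langle A,x\rangle-T(x)$. By a Gaussian shift, the expectation equals $\mathbb E[f(Z)F(Z)]$, where

$$
F(x)=\mathbb E_A\big[D_A(x-aA)\,e^{a\langle A,x\rangle-a^2|A|^2/2}\big].
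$$

It suffices to bound $\mathbb EF(Z)^2$. Let $A'$ be an independent copy of $A$, and set $q=\langle A,A'\rangle$ and $\beta=a^2$. A second shift gives

$$
\mathbb EF(Z)^2=\mathbb E_{A,A'}\Big[e^{\beta q}\,\mathbb E_Z\big[D_A(Z+aA')\,D_{A'}(Z+aA)\big]\Big]. \tag{5}
$$

*The inner expectation.* Define

$$
\tau=\sum_{k\le n}\pi_ka^{4k-1},\qquad \iota=\sum_{k\le n}2k\pi_ka^{4k-2}=\mathrm{Var}\,T(Z).
$$

For every real $b$ we have $\mathbb E_ZT(Z+bA)=\sum_{k\le n}a^{2k-1}\pi_kb^{2k}$. Both factors in the inner expectation of (5) therefore have mean $aq-\tau$. Differentiating at $b=a$ gives $\mathrm{Cov}_Z(\langle A,Z\rangle,T(Z+aA))=\iota$, and likewise for $A'$.

Lemma 7 with $m=1$ shows that $T(Z+aA)-\tau-T(Z)$ has $L^2$ norm at most $Cn^3w^{-1/2}$. This holds for each fixed $A$, because $T$ and the law of $Z$ are invariant under sign changes of rows and columns. Hence

$$
\mathrm{Cov}_Z\big(T(Z+aA),T(Z+aA')\big)=\iota+O(n^Cw^{-1/2}),
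$$

uniformly in $A$ and $A'$. The inner expectation in (5) is thus

$$
(aq-\tau)^2+q-\iota+O(n^Cw^{-1/2}).
$$

*The outer expectation.* With $\Psi_w(\beta)=\mathbb Ee^{\beta q}$, we obtain

$$
\mathbb EF(Z)^2=\beta\Psi_w''+(1-2a\tau)\Psi_w'+(\tau^2-\iota)\Psi_w+O(n^Cw^{-1/2}\Psi_w). \tag{6}
$$

The overlap $q$ is the product of two independent copies of a normalized sum $S$ of $w$ random signs. Counting pairings gives

$$
\Big(1-\frac{j^2}{2w}\Big)(2j-1)!!\le\mathbb ES^{2j}\le(2j-1)!! .
$$

Compare $\Psi_w$ term by term with

$$
\Psi(\beta)=\sum_{j\ge0}\frac{((2j-1)!!)^2}{(2j)!}\beta^{2j}=(1-\beta^2)^{-1/2}.
$$

The coefficients of $\beta^{2j}$ differ by at most $j^2/w$. Since $1-\beta^2\ge n^{-1/2}$, the two functions and their first two derivatives differ by $O(n^C/w)$. Similarly, up to errors $O(n^C(w^{-1}+e^{-\sqrt n}))$, we may replace $\tau$ and $\iota$ by

$$
\frac{a\beta}{1-\beta^2}=a(\log\Psi)'\qquad\text{and}\qquad\frac{2\beta}{(1-\beta^2)^2}=(\log\Psi)'+\beta(\log\Psi)'' .
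$$

After these replacements, the first three terms of (6) sum to zero. All quantities involved are $O(n^C)$, so $\mathbb EF(Z)^2\le Cn^C(w^{-1/2}+e^{-\sqrt n})$. $\square$

### B.3 Posterior Means of the Noise

**Lemma 9.** *Let $B_1$ and $B_2$ be sufficiently large absolute constants. For $s\in[L^{-1/2},s_*]$, write $\hat\zeta=\mathbb E[\zeta\mid Y_s]$. Then*

$$
\mathbb E\big|\mathbb E[\sqrt sZ^0\mid Y_s]-\eta s\hat\zeta\big|\le C/L,
$$

*and for $j\in\{0,1,2\}$,*

$$
\mathbb E\Big|\sum_{k\le n}k^{j-1}\Big(\mathbb E[s^kG_k\mid Y_s]-2ks^{2k}c_k^\top\hat\zeta\Big)\Big|\le Cn^C/L .
$$

*Proof.* It suffices to test against $f=f(Y_s)$ with $|f|\le1$. Put $F(\theta,\zeta)=\mathbb E[f\mid\theta,\zeta]$, which is smooth for positive $\theta_\nu$. The logarithmic gradient of the density of $\zeta$ is $-\zeta+\rho(\zeta)$, where $\mathbb E|\rho|\le C/w$.

We have $\nabla_\zeta F=\mathbb E[fZ^0\mid\theta,\zeta]/(\eta\sqrt s)$. Integration by parts gives $\mathbb E[f\sqrt sZ^0]=\eta s\,\mathbb E[f(\zeta-\rho)]$, which proves the first claim.

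For the second claim, choose a smooth $\Omega_0$ with values in $[0,1]$, supported in $[1/L,1-1/L]$ and equal to one on $[2/L,1-2/L]$. We may take its first three derivatives to be $O(L^3)$. Put $\Omega_j=(-r\,d/dr)^j\Omega_0$ and $\omega(\theta)=\Omega_j(\theta/s^2)$. Integration by parts gives

$$
\int_0^1\omega(\theta)\theta^{k-1}d\theta=s^{2k}e_k,\qquad e_k:=k^j\int_0^1\Omega_0(r)r^{k-1}dr=k^{j-1}+O(n^2/L). \tag{7}
$$

Moving in the direction $\partial_{\theta_\nu}+\varphi'(\theta_\nu)\cdot\nabla_\zeta$ leaves $X^0$ unchanged. Therefore

$$
\big(\partial_{\theta_\nu}+\varphi'(\theta_\nu)\cdot\nabla_\zeta\big)F=\frac{\mathbb E[f\langle A_\nu,Z\rangle\mid\theta,\zeta]}{2\sqrt{\theta_\nu s}} .
$$

Multiply by $2\omega(\theta_\nu)$ and integrate by parts in $\theta_\nu$ and $\zeta$:

$$
\mathbb E\Big[f\big(-2\omega'(\theta_\nu)+2\omega(\theta_\nu)\varphi'(\theta_\nu)^\top(\zeta-\rho)\big)\Big]=\mathbb E\Big[f\,\frac{\omega(\theta_\nu)}{\sqrt{\theta_\nu s}}\,\langle A_\nu,Z\rangle\Big]. \tag{8}
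$$

On the support of $\omega$ we have $L^{-2}\le\theta_\nu\le s^2$. Thus $a=\sqrt{\theta_\nu/s}$ satisfies $a^4\le s^2\le1-n^{-1/2}$.

Condition on everything except $A_\nu$ and $Z$. Then $f$ is a bounded function of $aA_\nu+Z$, whatever the strengths of the other spikes. By Lemma 8, the right side of (8) equals

$$
\mathbb E\Big[f\sum_{k\le n}\omega(\theta_\nu)\theta_\nu^{k-1}s^{-k}G_k\Big]+O\big(L^C(w^{-1/4}+e^{-\sqrt n/2})\big).
$$

Now average over $\nu$. The functions $\omega'$, $\omega\varphi'$ and $\omega(\theta)\theta^{k-1}s^{-k}$ are all $O(L^C)$; for the last one, use $\theta\le s^2$. Their empirical means are therefore within $O(L^Cm^{-1/2})$ of their integrals in mean square norm. Using Cauchy–Schwarz, $\int\omega'=0$ and (7), we get

$$
\Big|\mathbb E\Big[f\sum_{k\le n}e_k\big(s^kG_k-2k\pi_ks^{2k}c_k^\top\zeta\big)\Big]\Big|\le CL^C\big(m^{-1/2}+w^{-1/4}+e^{-\sqrt n/2}\big).
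$$

For large $B_1$ and $B_2$, the right side is at most $1/L$ once $n$ is large. Replacing $e_k$ by $k^{j-1}$ and $\pi_k$ by one costs $O(n^C/L)$. $\square$

### B.4 Proof of Proposition 3

**The flow nearly closes on $z$.** Enlarge $B_2$ so that Lemma 7 applies and $m^2w^{-1/2}\le1/L$. By the definition of $X^0$,

$$
z(Y_s,s)=\zeta+\eta\sqrt sZ^0+\sum_{k\le n}c_ks^kG_k+\sum_{k\le n}c_kR_k(s). \tag{9}
$$

By (1) and the chain rule, $\frac{d}{ds}z(\xi_s,s)=\Phi_s(\xi_s)$, where

$$
\Phi_s(Y_s)=\mathbb E\Big[\frac{\eta Z^0}{2\sqrt s}+\frac1s\sum_{k\le n}kc_ks^kG_k+\sum_{k\le n}c_k\partial_sR_k(s)\ \Big|\ Y_s\Big]. \tag{10}
$$

Each coordinate of $c_k$ and of $kc_k$ is a multiple of $k^{-1}$, $1$ or $k$. We can therefore apply Lemma 9 to (10) and to the conditional expectation of (9) given $Y_s$. The terms with $k>n$ in (2) and in its derivative total $O(n^Ce^{-\sqrt n})$. For $s\in[L^{-1/2},s_*]$ we obtain

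$$
\mathbb E\big|z(Y_s,s)-\Sigma\hat\zeta\big|+\mathbb E\big|\Phi_s(Y_s)-\tfrac12\Sigma'\hat\zeta\big|\le Cn^CL^{-1/2}.
$$

Define the residual $E_s=\Phi_s(\xi_s)-\frac12\Sigma'\Sigma^{-1}z(\xi_s,s)$. We have $\Sigma\succeq I$ and $\|\Sigma'\|\le Cn^C$, and $\xi_s$ has the law of $Y_s$. Hence $\mathbb E|E_s|\le Cn^CL^{-1/2}$ on this interval. For $s<L^{-1/2}$, equations (9) and (10) give $\mathbb E|E_s|\le Cn^Cs^{-1/2}$ directly. Choosing $B_0$ large, we conclude that

$$
\int_0^{s_*}\mathbb E|E_s|\,ds\le Cn^CL^{-1/4}\le n^{-2}. \tag{11}
$$

The same choice makes the last sum in (9) at most $n^{-2}$ in mean square norm.

**The rotation reaches $\pi$.** Write $\Sigma=\Gamma\Gamma^\top$, where

$$
\Gamma=\begin{pmatrix}l_1&0\\bl_1&l_2\end{pmatrix},\qquad l_1=\sqrt{\Sigma_{11}},\qquad b=\frac{\Sigma_{12}}{\Sigma_{11}},\qquad 0<l_2\le\sqrt{\Sigma_{22}}.
$$

Put $\bar z_s=\Gamma^{-1}z(\xi_s,s)$. Then

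$$
\bar z_s'=\tfrac12\big((\Gamma^{-1}\Gamma')^\top-\Gamma^{-1}\Gamma'\big)\bar z_s+\Gamma^{-1}E_s
=\Theta'\begin{pmatrix}0&1\\-1&0\end{pmatrix}\bar z_s+\Gamma^{-1}E_s,
$$

where $\Theta'=b'l_1/(2l_2)$ and $\Theta(0)=0$.

Use the variable $v=-\log(1-s^2)\in[0,V]$. Summing (2) gives, for $\eta\le1$,

$$
\Sigma_{11}=1+\eta^2s+2\eta^2v,\qquad \Sigma_{12}=2\eta(e^v-1)=2\eta s^2e^v,\qquad \Sigma_{22}=1+\eta^2s+2s^2e^{2v}\le2e^{2v}.
$$

Since $ds/dv\le1/(2s)$, we have $\Sigma_{12}\,d\Sigma_{11}/dv\le6\eta^3e^v$. It follows that $\Sigma_{11}\,db/dv\ge2\eta e^v(1-3\eta^2)$. For large $n$ we also have $\Sigma_{11}\le1+100/V$, and so

$$
\frac{d\Theta}{dv}\ge\frac{\eta(1-3\eta^2)}{\sqrt{2\Sigma_{11}}}\ge\frac\eta2 .
$$

Thus $\Theta(s_*)\ge7/2>\pi$, and some $s_1\in(0,s_*)$ has $\Theta(s_1)=\pi$. Rotations are isometries, $\|\Gamma^{-1}\|\le1$ and $\Gamma(0)=I$. Variation of constants and (11) now give

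$$
\mathbb E\Big|\frac{z_1(\xi_{s_1},s_1)}{l_1(s_1)}+z_1(\xi_0,0)\Big|\le n^{-2}. \tag{12}
$$

**The two losses.** By (9), $z_1(X,0)$ is within $n^{-2}$ of $\zeta_1$ in mean square norm. The variable $\zeta_1$ has uniformly bounded density and converges in law to $\mathcal N(0,1)$. Hence $p\to1/2$ and $\mathbb P(|z_1(X,0)|\le1/n)\le C/n$.

Let $\mathcal B=\{x:z_1(x,s_1)>0\}$. Up to the same error, (9) gives $z_1(Y_{s_1},s_1)=\zeta_1+N$. Here $N$ is independent of $\zeta$, and $\mathbb EN^2\le\Sigma_{11}(s_1)-1\le100/V$. Therefore

$$
\mathbb P\big(1_{\mathcal B}(Y_{s_1})\ne1_{\mathcal C}(X)\big)\le\mathbb P(|\zeta_1|\le|N|+1/n)+C/n\le C/\sqrt V. \tag{13}
$$

The posterior probability minimizes squared error, so (13) gives $p\,\ell_{\rm SDE}\le C/\sqrt V$.

If $\xi_{s_1}\in\mathcal B$ and $\xi_0\in\mathcal C$, then both terms in (12) are positive. Either $z_1(\xi_0,0)\in(0,1/n]$, or their sum exceeds $1/n$. This event therefore has probability at most $C/n$. Splitting according to whether the noisy state lies in $\mathcal B$, we get

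$$
p(1-\ell_{\rm ODE})\le\mathbb P(X\in\mathcal C,\ Y_{s_1}\notin\mathcal B)+\mathbb P(\xi_{s_1}\in\mathcal B,\ \xi_0\in\mathcal C)\le C/\sqrt V .
$$

**All times and dimensions.** Multiplying the data and the class by $(1-t)/(t\sqrt{s_1})$ moves $s_1$ to the prescribed time $t$. Appending zero coordinates changes neither loss. For large $d$, take the largest $n$ with $n^{2B_0B_1B_2}+2\le d$. Then $V$ is at least an absolute constant times $\log d$. The remaining bounded range of $d$ is covered by enlarging the constant in the statement. $\square$

## C Proof of Proposition 4

The upper bound follows from Proposition 2.

For the lower bound, first let $d$ be large. Take the example of Proposition 3 in dimension $d-1$, so that $\ell_{\rm SDE}\le\varepsilon_d:=C/\sqrt{\log(d-1)}$ and $\ell_{\rm ODE}\ge1/2$. Append an independent coordinate $W$, equal to $0$ with probability $\lambda$ and to $R$ otherwise. Use the class $\{X\in\mathcal C\}\cup\{W=R\}$, whose probability is some $p'\ge p$.

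The flow acts separately on the two factors. If $\kappa$ is the posterior probability of $W=0$, the new class has posterior probability $1-(1-h)\kappa\ge h$. The new losses therefore satisfy

$$
p'\ell'_{\rm ODE}\ge\lambda p\,\ell_{\rm ODE},\qquad p'\ell'_{\rm SDE}=\lambda(1-p)-\mathbb E[(1-h)^2]\,\mathbb E[\kappa^2].
$$

As $R\to\infty$ we have $\mathbb E\kappa^2\to\lambda$, so the second expression tends to $\lambda p\,\ell_{\rm SDE}$. Choose $\lambda=\min\{1,\varepsilon/(2\varepsilon_d)\}$ and $R$ large. Then $\ell'_{\rm SDE}\le\varepsilon$ and $\ell'_{\rm ODE}\ge\lambda/6$, as required.

For bounded $d$, take two atoms, and let the class be one of them, with probability $1-\varepsilon$. Then $\ell_{\rm SDE}\le\varepsilon$, and $\ell_{\rm SDE}\to\varepsilon$ as the atoms approach each other. By Proposition 1, the supremum is at least $\varepsilon/2$. $\square$
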